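# Re-routing game: Efficient independent guidance creates a herd on large random regular networks, while optimal coordination does not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routes can be recommended to drivers but not imposed on them. In the re-routing game, greedy drivers respond once and simultaneously to the recommended traffic, and may all switch to the same roads. Existing analyses use a mean-field approximation or treat only a few vehicles. We prove a dichotomy for random $k$-regular networks with fixed $k\ge3$, $N\to\infty$ nodes, a fixed density of vehicles, a common destination and quadratic cost.

Suppose that routes of length $N^{o(1)}$ are drawn independently, with expected cost within a factor $1+\delta$ of the optimum, where $N^{-2/5}\le\delta\to0$. Then almost all best responses share their last $(\frac12-o(1))\log_{k-1}(1/\delta)$ links. Any fixed positive fraction of greedy drivers multiplies the social cost by a factor at least of order $\log(1/\delta)$. The leading constant in this bound is attained by a scheme whose routes may repeat links. For uniformly random shortest paths the factor is at least of order $\log N$, and the critical fraction of greedy drivers tends to zero.

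If the recommendation is instead an exact social optimum, no set of greedy drivers raises the cost by more than a fraction $O((\log N)^{-1/4})$, in probability. All these recommendations have the same cost, to leading order, before anybody switches.

## I. Introduction

When roads cannot be added, congestion has to be reduced by distributing vehicles better over the roads that exist. Statistical physics has provided both algorithms for this task and a description of optimally routed traffic on random networks [1–3]. The benefit of an optimized configuration depends, however, on what drivers do with it. A driver who knows the planned traffic may find a cheaper route, and many drivers who use the same information may find the same one.

Po, Yeung and Saad [4] formulated this problem as a re-routing game and studied it by the cavity method, with a mean-field treatment of simultaneous switching. Po and Yeung [5] attributed the errors of that treatment to herd behavior. Their exhaustive cavity approach follows all $M$ vehicles at a cost of order $3^{2M}$, and was evaluated for $M=8$. They found strongly correlated switching when shortest paths are recommended, and weakly correlated switching when the social optimum is recommended. In the first case, greedy drivers lowered the social cost as long as their fraction stayed below about $0.7$–$0.8$. These studies leave open what happens in a large system, and which property of a recommendation decides whether a herd forms.

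Herding caused by outdated information is also known in load balancing [6] and in routing with a continuum of users [7]. Other rigorous work concerns drivers who respond one after another [8], or the efficiency of equilibria in heavy traffic [9]. These results do not address the question above, because the recommendations that we compare all have the same traffic pattern to leading order. Their differences lie in fluctuations and integer rounding.

In this paper we study one round of the game with quadratic cost, on large random regular networks at fixed vehicle density. We prove three things.

1. Every asymptotically optimal scheme that routes vehicles independently, along routes of length $N^{o(1)}$, produces a herd. For relative excess cost $\delta$ with $N^{-2/5}\le\delta\to0$, we determine the least possible damage to leading order. It grows as $\log(1/\delta)$, so a more efficient scheme has a worse guaranteed outcome. The matching example uses routes that may repeat links.
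2. Uniformly random shortest paths form such a scheme. Their critical fraction of greedy drivers is below $N^{-1/5}$. The herd persists if part of the traffic is optimized separately, provided that a fixed positive fraction still takes these shortest paths.
3. An exact optimum for all vehicles produces no such herd. The relative damage tends to zero even if every driver is greedy.

Both sides of the dichotomy rest on showing that near ties between routes are rare. This idea comes from the isolation lemma [10] and its versions for flows with random link costs [11,12], and we use the chain argument from Erdős's solution of the Littlewood–Offord problem [13]. In our setting there are no independent random link costs. The required randomness has to be extracted from the vehicles themselves.

Section II defines the game, and Sec. III derives the estimates that we need. The main theorems are stated and proved in Sec. IV, and Sec. V concludes.

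## II. Model

The network $G=(V,E)$ is a uniformly random simple $k$-regular graph on $N$ nodes, with $k\ge3$ fixed. There are $M$ vehicles, with $M/N\to\alpha\in(0,\infty)$. Their common destination $D$ and their origins $O_\nu$ are independent uniform nodes. We write
$$b=k-1,\qquad L=\log_bN,\qquad \mathcal E=\frac{k-1}{k(k-2)}\le\frac23 .$$
An event holds *whp* if its probability tends to one, and $X=O_P(x)$ means that $X/x$ is bounded in probability. Constants may depend on $k$, $\alpha$ and any parameter declared fixed.

A *route* is a walk to $D$ without U-turns, that is, a non-backtracking walk. A *path* is a walk with no repeated node. The game of [4,5] recommends paths. Allowing routes makes Theorem 1 more general, and is needed for the example in Theorem 2. We identify a walk $P$ with the vector in $\mathbb R^E$ that counts its traversals of each link, in either direction. Its length is $|P|$, and $\|\cdot\|$ is the Euclidean norm.

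A *recommendation* gives each vehicle a route $P_\nu$ from $O_\nu$. The load and the social cost are
$$I=\sum_\nu P_\nu,\qquad \mathcal H=\frac{\|I\|^2}{M}. \tag{1}$$
A *best response* $Q_\nu$ is a path from $O_\nu$ to $D$ that minimizes the individual cost
$$\mathcal C_\nu(Q)=\sum_{e\in Q}\bigl(1+I_e-P_\nu(e)\bigr). \tag{2}$$
Ties may be broken in any way. This is the case $\gamma=2$ studied in [4,5]. When the vehicles of a set $S$ are greedy, the new load and the fractional change in cost are
$$I^S=I+\sum_{\nu\in S}(Q_\nu-P_\nu),\qquad \Delta\mathcal H(S)=\frac{\|I^S\|^2-\|I\|^2}{\|I\|^2}. \tag{3}$$

An *optimal recommendation* is any minimizer of $\mathcal H$ for the given origins. It is the case $\gamma_r=2$ of [5].

An *independent scheme* is a probability law $\pi$ on routes, with a uniform starting node and with all lengths at most $\Lambda=N^{o(1)}$. It may depend on $G$ and $D$, and the $P_\nu$ are independent samples from it. Each route thus depends only on the vehicle's own origin and on private randomness. The *shortest-path scheme* chooses uniformly among the shortest paths from the origin. It is the case $\gamma_r=1$ with uniform tie-breaking.

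Let $p=\mathbb E P_\nu$. We call a scheme *$\delta$-efficient* if $\|p\|^2\le\mathcal E+\delta$. Throughout, $\delta=\delta(N)$ satisfies
$$N^{-2/5}\le\delta\to0 .$$
A scheme has expected cost $M\|p\|^2+O(\Lambda^2)$, and Lemma 3 shows that the optimal cost is $M(\mathcal E+o(\delta))$ whp. Hence any scheme within a factor $1+\delta$ of the optimum is $\delta$-efficient.

### A. Measurement of herd effect

Let $J=\sum_\nu Q_\nu$. We use the re-routing correlation of [5], summed over links and averaged over pairs of vehicles:
$$\Gamma=\frac1{M^2}\sum_{\mu,\nu}\langle Q_\mu-P_\mu,\,Q_\nu-P_\nu\rangle=\frac{\|J-I\|^2}{M^2}. \tag{4}$$
If $S$ is a uniformly random set of $fM$ vehicles, Jensen's inequality gives
$$\mathbb E_S\|I^S\|^2-\|I\|^2\ge 2f\langle I,J-I\rangle+f^2M^2\Gamma. \tag{5}$$
The *critical fraction* $f^*$ of a realization is the largest $f\in\{0,1/M,\dots,1\}$ for which $\mathbb E_S\Delta\mathcal H(S)\le0$.

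## III. Analytical solution

We begin with the properties of the random network that will be used. Put $R=\lceil0.45L\rceil$.

**Lemma 1.** Statements (a)–(e) hold whp.

(a) For a constant $\lambda>0$, every $\phi:V\to\mathbb R$ with zero sum satisfies $\sum_{xy\in E}(\phi(x)-\phi(y))^2\ge\lambda\|\phi\|^2$.

(b) The diameter is at most $L+O(\log L)$.

(c) The non-backtracking random walk on directed links has worst-case total variation mixing time $O(L)$.

(d) The nodes within distance $R$ of $D$ induce a tree $\mathcal T$.

(e) For every node $v$ and every $r\ge0$, at most $6Mb^r/N+\log^2N$ origins lie within distance $r$ of $v$.

In addition:

(f) Given $G$ and a node $v$, we have $\mathbb E\,(L-\operatorname{dist}(O_\nu,v))_+=O(1)$.

(g) The endpoint law $\psi$ of a non-backtracking random walk of $\lfloor L\rfloor$ steps from $D$ satisfies $\|\psi\|^2=O_P(1/N)$.

*Proof.* Statements (a), (b) and (c) follow from [14], [15] and [16], respectively. A ball of radius $r$ has at most $3b^r$ nodes. This gives (f), and together with the Chernoff bound it gives (e).

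For (d) and (g) we use the pairing model, which is simple with probability bounded away from zero [17]. Reveal links only when they are needed, and call a new link a *collision* if its far end has been seen before. Among $j\le\sqrt N$ revealed links, each is a collision with conditional probability $O(j/N)$. Taking $j=O(N^{0.45})$ proves (d).

Statement (g) is a second-moment estimate of the kind used in [16]. Write $\psi=\psi'+\psi''$, where $\psi'$ comes from self-avoiding walks. Then $\mathbb E\|\psi''\|_1=O(L^2/N)$, which is negligible. The quantity $\mathbb E\|\psi'\|^2$ is the probability that two independent walks are self-avoiding and end at the same node. They coincide with probability $O(1/N)$, and they make at least two collisions with probability $O(L^4/N^2)$. In the remaining case, the second walk follows the first for $j$ steps, leaves it, hits its $i$-th node at step $i$, and then follows it to the end. This has probability $O(b^{-j}N^{-1}b^{-(L-i)})$, and the sum over $i$ and $j$ is $O(1/N)$. ∎

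The *depth* of a node is its distance from $D$. A link of $\mathcal T$ has depth $s$ if it joins depths $s-1$ and $s$. A *ray* of length $s\le R$ is the path in $\mathcal T$ from a node of depth $s$ to $D$. Every route with at least $s$ links ends with such a ray.

There are $1/q_s$ rays of length $s$, where $q_s=1/(kb^{s-1})$. Let $q\in\mathbb R^E$ equal $q_s$ on the links of depth $s\le R$, and zero outside $\mathcal T$. Then
$$\|q\|^2=\sum_{s\le R}q_s=\mathcal E\,(1-b^{-R}).$$

### A. The social cost before path switching

By Lemma 1(e), at most $\sqrt N$ origins lie in $\mathcal T$. A route $P$ from any other origin has $\langle q,P\rangle\ge\|q\|^2$. Hence, whp, every recommendation satisfies
$$\langle q,I\rangle\ge(M-\sqrt N)\|q\|^2,\qquad \|I-Mq\|^2\le\|I\|^2-\mathcal EM^2+O(M^2N^{-0.45}). \tag{6}$$
For independent routes $\mathbb E\|I-\mathbb EI\|^2\le M\Lambda^2$, so whp
$$\|I-\mathbb EI\|\le N^{1/2+o(1)}. \tag{7}$$

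For a scheme $\pi$, write $p=p'+d$. Here $p'$ counts the last $R$ steps of the route, or all steps of a shorter route, and $d$ counts the earlier steps.

**Lemma 2.** A $\delta$-efficient scheme satisfies
$$\|p'-q\|^2+2\langle p',d\rangle+\|d\|^2\le3\delta .$$
In particular, $\|p-q\|\le\sqrt{6\delta}$ and $\langle p,d\rangle\le3\delta$.

*Proof.* At most $1/q_s$ nodes have depth below $s$. The sum of $p'$ over links of depth $s$ is therefore at least $1-1/(Nq_s)$, and $\langle q,p'\rangle\ge\|q\|^2-R/N$. It follows that
$$\|p'\|^2\ge\|p'-q\|^2+\|q\|^2-2R/N .$$
Insert this into $\|p\|^2=\|p'\|^2+2\langle p',d\rangle+\|d\|^2\le\mathcal E+\delta$. ∎

**Lemma 3.** Whp the shortest-path scheme has $\|p\|^2\le\mathcal E+N^{-0.43}$. Whp every optimal recommendation has
$$\|I\|^2/M^2=\mathcal E+O(N^{-0.43}),\qquad \|I-Mq\|\le MN^{-1/5}.$$

*Proof.* Let $\Lambda$ be the diameter. A shortest path through a node of depth at least $R$ starts within distance $\Lambda-R$ of that node. The node is thus visited with probability at most $3b^{\Lambda-R}/N\le N^{-0.45+o(1)}$. Since $\|p\|_1\le\Lambda$, the links outside $\mathcal T$ contribute at most $N^{-0.45+o(1)}$ to $\|p\|^2$.

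Let $m_y$ be the probability of visiting the leaf $y$ of $\mathcal T$, and put $\bar m=\sum_ym_y\le1$. For $e\in\mathcal T$, let $\tilde p_e$ be the sum of $m_y$ over the leaves beyond $e$. On $\mathcal T$, the vectors $p$ and $\tilde p$ differ only because of origins of depth below $R$. Their difference has norm at most $N^{-0.55+o(1)}$.

Condition on Lemma 1(d), on $\mathcal T$ up to depth $R-1$, on its set of leaves, and on all links outside $\mathcal T$. These data determine every $m_y$, while the assignment of leaves to parents remains uniformly random. The leaves beyond $e$ then form a uniform sample containing a fraction $q_e$ of all leaves. So $\tilde p_e$ has mean $\bar mq_e$ and variance at most $q_e\sum_ym_y^2$, and
$$\mathbb E\|\tilde p-\bar mq\|^2\le R\max_ym_y .$$
The vector $\tilde p-\bar mq$ sums to zero at every depth, so it is orthogonal to $q$. Markov's inequality gives $\|\tilde p\|^2\le\mathcal E+N^{-0.44}$ whp, and the first claim follows.

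By (7), independent shortest paths have $\|I\|^2\le M^2(\mathcal E+2N^{-0.43})$ whp. An optimum does at least as well, and (6) completes the proof. ∎

### B. The probability of a near tie

We now show that, under independent routing, one ray is cheaper than all others by more than it costs to cross the network. Part of the traffic may be fixed in advance.

**Proposition 1.** Let $G$ satisfy Lemma 1(a,d), and fix $c>0$ and $\varepsilon\in(0,\frac12)$. Suppose that $M'\ge cM$ vehicles use a $\delta$-efficient scheme and that the others follow fixed routes. Suppose also that $\bar I=\mathbb EI$ satisfies
$$\|\bar I\|_1\le N^{1+o(1)},\qquad \|\bar I-Mq\|\le3M\sqrt\delta .$$
Put $n=\lfloor(\frac12-\varepsilon)\log_b(1/\delta)\rfloor$. Then there is a set $B\subset V$, with $|V\setminus B|\le N^{4/5+o(1)}$, for which the following holds whp. A single ray of length $n$ ends every best response of every vehicle with $O_\nu\in B$ and $|P_\nu|\le N^{1/5}$.

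*Proof.* Put $w=N^{1/5}$, $w'=w\log^2N$ and $m=\lfloor\frac{1-\varepsilon}2\log_b(1/\delta)\rfloor$. Then
$$\sqrt{m\delta}=o(q_m),\qquad q_m=o(q_n),\qquad q_m=\Omega(N^{-(1-\varepsilon)/5}). \tag{8}$$
Let $\pi(\rho)$ be the probability that a route ends with the ray $\rho$. It is the value of $p'$ on the outermost link of $\rho$. By Lemma 2, $\pi(\rho)=(1+o(1))q_s$ for all rays of length $s\le m$.

*Step 1: a large set that is cheap to cross.* Call a link *light* if $\bar I_e\le w$. At most $N^{4/5+o(1)}$ links are not light. By Lemma 1(a), a set $A$ of at most $2N/3$ nodes has at least $\lambda|A|/3$ boundary links.

We apply the usual pruning argument for expanders [18]. Let $B_0$ be a largest set of at most $2N/3$ nodes that has at most $\lambda|B_0|/6$ light boundary links. At least $\lambda|B_0|/6$ links are then not light, so $|B_0|\le N^{4/5+o(1)}$.

By maximality, every nonempty $A\subset V\setminus B_0$ with $|A|\le N/2$ has more than $\lambda|A|/6$ light links to $V\setminus(A\cup B_0)$. Balls grown along light links in $V\setminus B_0$ therefore expand geometrically until they exceed $N/2$ nodes. Let $B$ consist of the nodes outside $B_0$ and outside $\mathcal T$. Any two nodes of $B$ are joined by $O(\log N)$ light links.

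Chernoff bounds show that, whp,
$$\tfrac12\bar I_e-\Lambda\log^2N\le I_e\le2\bar I_e+\Lambda\log^2N\quad\text{for all }e. \tag{9}$$
Give a walk $Q$ the weight $W(Q)=\langle 1+I,Q\rangle$, and let $W_*$ be the least weight of a path from $B$ to $D$. Call such a path *competitive* if only its first node lies in $B$ and its weight is at most $W_*+w'$.

Assume (9), and let $O_\nu\in B$ and $|P_\nu|\le w$. Since $0\le W-\mathcal C_\nu\le w$ on paths, we have $W(Q_\nu)\le W_*+O(w\log N)$. The part of $Q_\nu$ after its last visit to $B$ is thus competitive. It suffices to show that, whp, all competitive paths have the same last $n$ links.

*Step 2: a competitive path meets little traffic before its final ray.* We claim that (9) implies
$$\langle p,Q-\tau\rangle=O(q_m) \tag{10}$$
for every competitive $Q$, where $\tau$ is its final ray of length $m$.

Let $F$ be the set of links of $\mathcal T$ beyond $\tau$. For $P\sim\pi$, put
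$$a=\mathbb E\bigl[(P-\tau)\,\mathbf 1\{P\text{ ends with }\tau\}\bigr].$$
Then $0\le a\le p'\mathbf 1_F+d$, and $\|q\mathbf 1_F\|\le q_m$. Lemma 2 and (8) give $\|a\|\le(1+o(1))q_m$ and
$$\langle a,p\rangle\le\|p\mathbf 1_F\|^2+\langle d,p\rangle\le(1+o(1))q_m^2 .$$
Since $\|\bar I-Mp\|=o(Mq_m)$, we obtain $\langle a,\bar I\rangle\le(1+o(1))Mq_m^2$.

Condition on $P$ ending with $\tau$. The mean of $\langle\bar I,P-\tau\rangle$ is then at most $(1+o(1))Mq_m$. The origin lies outside $B$ with probability at most $|V\setminus B|/(N\pi(\tau))=o(1)$. So some route from $B$ ends with $\tau$ and has $\langle\bar I,P-\tau\rangle\le2Mq_m$.

Comparing $Q$ with this route and using (9), we find $W(Q-\tau)\le4Mq_m+2w'$. Also $|Q|\le|V\setminus B|$. Hence, by (8) and (9),
$$M'\langle p,Q-\tau\rangle\le\langle\bar I,Q-\tau\rangle\le2W(Q-\tau)+2|V\setminus B|\Lambda\log^2N=O(Mq_m).$$
This proves (10).

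Now fix a ray $\rho$ of length $n$. Let $U$ have law $\pi$ conditioned to end with $\rho$, and let $U'$ have law $\pi$ conditioned not to. Let $Q$ and $Q'$ be fixed paths satisfying (10), where $Q'$ does not end with $\rho$. Then
$$\mathbb E\langle U',Q\rangle\le\tfrac23+o(1),\qquad \mathbb E\langle U,Q'\rangle\le n-1+o(1). \tag{11}$$
The first bound follows from $\langle p,Q\rangle\le\mathcal E+\sqrt{6m\delta}+O(q_m)$ and $\pi(\rho)=o(1)$. For the second, let $\tau'$ be the final ray of $Q'$ of length $m$. The last $R$ steps of $U$ share at most $n-1$ links with $\tau'$. The rest of the overlap has mean at most
$$\frac{\langle d,\tau'\rangle+\langle p,Q'-\tau'\rangle}{\pi(\rho)}\le\frac{\sqrt{3m\delta}+O(q_m)}{\pi(\rho)}=o(1).$$

*Step 3: isolation.* Let $A_\rho$ be the event that (9) holds, that some competitive path ends with $\rho$, and that another does not. Take independent copies $U_i,U_i'$ of $U,U'$. Let $\omega_x$ consist of the fixed routes together with
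$$U_1,\dots,U_x,\;U'_{x+1},\dots,U'_{M'} .$$
If $X\sim\mathrm{Bin}(M',\pi(\rho))$ is independent of these copies, then the load of $\omega_X$ has the law of $I$.

Suppose that $A_\rho$ holds in both $\omega_x$ and $\omega_{x+j}$. By a fixed rule, choose in $\omega_x$ a competitive $Q'$ not ending with $\rho$, and in $\omega_{x+j}$ a competitive $Q$ ending with $\rho$. Add the inequalities
$$W_x(Q')\le W_x(Q)+w',\qquad W_{x+j}(Q)\le W_{x+j}(Q')+w' .$$
Since $\langle U_i,Q\rangle\ge n$, the result is
$$jn\le2w'+\sum_{i=x+1}^{x+j}\langle U_i',Q\rangle+\sum_{i=x+1}^{x+j}\langle U_i,Q'\rangle. \tag{12}$$

The routes in the first sum are independent of $\omega_{x+j}$, and those in the second are independent of $\omega_x$. Every term lies in $[0,\Lambda]$. By (11) and Hoeffding's inequality, the sums are at most $0.7j$ and $(n-0.9)j$, except with probability $2e^{-\Omega(j/\Lambda^2)}$. These bounds contradict (12) when $j>10w'$.

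A union bound shows that, except with probability $N^{-10}$, the indices $x$ for which $A_\rho$ holds lie in an interval of length $10w'$. Since $\max_x\mathbb P(X=x)=O((Mq_n)^{-1/2})$, summing over the $1/q_n$ rays gives
$$\sum_\rho\mathbb P(A_\rho)=O\bigl(w'M^{-1/2}q_n^{-3/2}\bigr)=O(N^{-3\varepsilon/5}\log^2N)\to0. \qquad ∎$$

### C. The overlap of short paths

The next estimate works in the opposite direction. Paths from scattered origins cannot overlap much unless they make detours.

**Lemma 4.** Assume Lemma 1(e). Let $v$ be a node and $A$ a set of vehicles. For $\nu\in A$, let $X_\nu$ be a path from $O_\nu$ to $v$ with
$$|X_\nu|\le\min\{L,\operatorname{dist}(O_\nu,v)\}+u_\nu .$$
Then
$$\Bigl\|\sum_{A}X_\nu\Bigr\|^2\le4|A|\sum_Au_\nu+24M|A|+2\log^2N\sum_A(L+u_\nu). \tag{13}$$
If all $u_\nu\le t$, and $X'_\nu$ is $X_\nu$ without its last $\ell$ links, then
$$\Bigl\|\sum_AX'_\nu\Bigr\|^2\le12M^2b^{2t-\ell}+2M(L+t)\log^2N. \tag{14}$$

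*Proof.* The node of $X_\nu$ that lies $i$ steps before its end is at distance at least $i-u_\nu$ from $v$. If $u_\mu\le u_\nu$ and $X_\mu$ visits this node, then $O_\mu$ is within distance $L+2u_\nu-i$ of it. The $i$-th link from the end of $X_\nu$ is therefore used by at most
$$\min\{|A|,\;6Mb^{2u_\nu-i}+\log^2N\}$$
such vehicles $\mu$.

The squared norm is at most twice the sum of the overlaps over pairs with $u_\mu\le u_\nu$. For (13), use the first bound when $i\le2u_\nu$ and the second otherwise. For (14), sum the second bound over $i>\ell$. ∎

### D. A scheme with a short herd

To match Proposition 1, we make one ray attractive on purpose. We also spread a nearly uniform load over the whole network, so that greedy vehicles approach this ray by nearly shortest paths.

**Proposition 2.** Put $n=\lceil\frac12\log_b(1/\delta)+\log_b\log(1/\delta)\rceil$. There is a scheme that is $\delta$-efficient whp and satisfies, simultaneously for all $S$,
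$$\|I^S\|\le|S|\sqrt n+O_P(M).$$

*Proof.* Let $T=\lceil L^3\rceil$ and $\Lambda=\lceil L^{20}\rceil$. Choose a uniformly random ray $\rho$ of length $n$ once and for all, and let $v$ be its outer end. Let $\xi$ be a non-backtracking random walk of $\Lambda$ steps from $D$, conditioned not to begin along $\rho$. The recommended route is $\xi$ reversed.

By Lemma 1(c), given any initial part of $\xi$, its directed link $T$ or more steps later is within $N^{-10}$ of uniform in total variation. We make the origin exactly uniform by replacing the route, with probability at most $N^{-10}$, by a shortest path from a suitable node. This changes the first two moments of the route vector by $O(N^{-9})$, which is absorbed in all estimates below.

*Efficiency.* Let $F$ be the set of links of $\mathcal T$ beyond $\rho$. Then
$$p'=\frac{q-q_n\rho-q\mathbf 1_F}{1-q_n}.$$
The vector $p'-q$ is orthogonal to $q$, and its squared norm is $O(nq_n^2)=o(\delta)$. The non-backtracking kernel is doubly stochastic, so each directed link has probability at most $2q_R$ at every step after the $R$-th. Thus $\|d\|_\infty\le4\Lambda q_R$, and
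$$\|p\|^2-\|p'\|^2=\langle d,p+p'\rangle\le8\Lambda^2q_R=o(\delta).$$
The scheme is therefore $\delta$-efficient.

*Link costs.* We have $Mp_e=h+g_e+o(1)$. Here $h=M(\Lambda-T)/|E|$ is of order $L^{20}$, and $g\ge0$ is the contribution of the first $T$ steps of $\xi$. Vehicle $\nu$ sees the link costs $w^\nu=1+I-P_\nu$.

After any traversal of $e$, the expected number of later traversals is at most $T+1$. Hence $\mathbb EP_\nu(e)^2=O(Tp_e)$. Independent nonnegative variables satisfy [19]
$$\mathbb P\Bigl(\sum Y_i\le\sum\mathbb EY_i-x\Bigr)\le\exp\Bigl(-\frac{x^2}{2\sum\mathbb EY_i^2}\Bigr).$$
It follows that, with probability at least $1-1/N$,
$$w^\nu_e\ge h':=(1-2/L)h\quad\text{for all }\nu\text{ and }e. \tag{15}$$

Any other ray $\rho'$ of length $n$ has $\langle p',\rho'-\rho\rangle\ge q_n\ge N^{-1/5-o(1)}$. By (7) and the bound on $\|d\|_\infty$, whp
$$\langle w^\nu,\rho'-\rho\rangle\ge N^{3/4}\quad\text{for all }\nu\text{ and }\rho'\ne\rho. \tag{16}$$

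*Cheap walks to $v$.* Let $\zeta$ be a random walk of duration $T$ from $v$. It first makes $\lfloor L\rfloor$ non-backtracking steps, continuing $\rho$ outwards, and then moves as a lazy simple random walk. Let $t(x)$ be the first time at which $\zeta$ is at $x$ with probability at least $1/(2N)$, given $G$ and $\rho$.

The node $v$ is the endpoint of a non-backtracking walk from a uniform node, so it is uniform and Lemma 1(g) applies to it. Excluding one first step multiplies the endpoint law by at most $k/b$. By Lemma 1(a), each lazy step contracts the Euclidean distance to the uniform law by a factor $1-\lambda/(2k)$. The fraction of nodes with $t(x)>\lfloor L\rfloor+j$ is thus at most $O_P(1)(1-\lambda/(2k))^{2j}$. So whp $t(x)\le T$ for all $x$, and the average of $t(x)$ is at most $L+O_P(1)$.

Reveal $\rho$, $\zeta$ and the first $T$ steps of $\xi$ in the pairing model. A collision has probability $O(T^2/N)$. Without a collision, the walks behave as on the infinite tree. There $\zeta$ can share a link with $\xi$ only if its lazy part returns to $v$, which has probability at most $b^{-\lfloor L\rfloor}$. Consequently
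$$\mathbb E[\langle g,\zeta\rangle\mid G,\rho]\le MT^2\cdot O_P(T^2/N)=O_P(T^4).$$

For each $x$, conditioning on $\zeta_{t(x)}=x$ yields a walk $\gamma_x$ between $x$ and $v$, with at most $t(x)$ links, such that
$$\langle g,\gamma_x\rangle\le2N\,\mathbb E\bigl[\langle g,\zeta\rangle\,\mathbf 1\{\zeta_{t(x)}=x\}\bigm|G,\rho\bigr].$$
As $\zeta$ visits at most $T+1$ nodes, the average of $\langle g,\gamma_x\rangle$ over $x$ is $O_P(T^5)=O_P(L^{15})$. Put $a_\nu=\langle w^\nu,\gamma_{O_\nu}\rangle$. Given $G$ and $\rho$, the vector $w^\nu$ is independent of $O_\nu$, so
$$\mathbb E[a_\nu\mid G,\rho]\le h\,(L+O_P(1)). \tag{17}$$

*Best responses.* Suppose that $O_\nu$ has depth at least $n$. Compare $Q_\nu$ with the walk $\gamma_{O_\nu}$ followed by $\rho$. By (15) and (16),
$$h'(|Q_\nu|-n)+N^{3/4}\,\mathbf 1\{Q_\nu\text{ does not end with }\rho\}\le a_\nu .$$
By (17) and Lemma 1(e), whp at most $N^{1/3}$ best responses fail to end with $\rho$. Their sum has norm at most $N^{5/6}$.

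For the remaining vehicles, let $X_\nu$ be the part of $Q_\nu$ before $v$. Put
$$u_\nu=a_\nu/h'-\min\{L,\operatorname{dist}(O_\nu,v)\}.$$
On the event (15), $u_\nu\ge0$ for every vehicle. Equation (17) and Lemma 1(f) then give $\sum_\nu u_\nu=O_P(M)$, and (13) gives $\|\sum X_\nu\|=O_P(M)$. All these vectors are nonnegative and $\|I\|=O(M)$ whp, so the triangle inequality proves the claim for every $S$. ∎

### E. The probability of switching from an optimum

Orient all links, with those of $\mathcal T$ pointing towards $D$. A *flow* is a function on oriented links whose net outflow at each $v\ne D$ equals the number of origins at $v$. A *circulation* has zero net outflow everywhere. An *optimal flow* is an integer flow of least norm. We use the standard theory of network flows [20].

Every integer flow $\sigma$ decomposes into paths and cycles, and so yields a recommendation with $I\le|\sigma|$ on each link. Conversely, the net flow $\sigma$ of any recommendation has $|\sigma|\le I$. An optimal recommendation therefore has $I=|\sigma|$ with $\sigma$ optimal. Its routes are paths, because erasing a loop lowers the cost.

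**Lemma 5.** Uniformly over optimal recommendations, $\sum_\nu|P_\nu|\le ML+O_P(N)$.

*Proof.* For a function $r$ on $V$ with zero sum, let $\Theta(r)$ be the unique gradient field with net outflow $r$. It is orthogonal to all circulations, and Lemma 1(a) gives
$$\|\Theta(r)\|_1\le\sqrt{|E|/\lambda}\,\|r\|. \tag{18}$$

Let $\mathbf m$ count the origins at each node, and put $\theta=\Theta(\mathbf m-M\mathbf 1_D)$. By flow integrality, some integer flow $\sigma'$ is within $1$ of $\theta$ on every link. An optimal flow $\sigma$ thus satisfies
$$\|\sigma-\theta\|^2=\|\sigma\|^2-\|\theta\|^2\le\|\sigma'-\theta\|^2\le|E| .$$
Hence $\sum_\nu|P_\nu|=\|\sigma\|_1\le\|\theta\|_1+|E|$.

Let $A_j(x)$ count the non-backtracking walks of $j$ steps from $D$ to $x$, and let $A_j(x,y)$ count those walks of $j$ steps from $D$ whose last step is $x\to y$. Then $A_0(x,y)=0$ and
$$A_j(x,y)=A_{j-1}(x)-A_{j-1}(y,x).$$
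By induction, $A_j(x,y)-A_j(y,x)$ is a gradient. The mean signed flow of the walk in Lemma 1(g) is therefore $\Theta(\mathbf 1_D-\psi)$, and its $\ell^1$ norm is at most $L$.

Finally, $\mathbb E\|\mathbf m-M\mathbf 1/N\|^2\le M$, so Lemma 1(g) gives $\|\mathbf m-M\psi\|=O_P(\sqrt N)$. By linearity and (18), $\|\theta\|_1\le ML+O_P(N)$. ∎

Put $t=\lceil L^{1/4}\rceil$ and $\ell=\lfloor L/10\rfloor$. Consider a ray of length $2\ell$, with links $e_1,\dots,e_{2\ell}$ numbered by depth. Call it *loose* for an optimal flow $\sigma$ if some integer circulation $z$ satisfies
$$z_{e_s}=-1\quad(\ell<s\le2\ell),\qquad \|\sigma+z\|^2\le\|\sigma\|^2+t .$$
In words, one vehicle can be diverted from the outer half of the ray at a small social cost.

**Lemma 6.** Uniformly over optimal flows, the fraction of loose rays is $O_P(L^{-1/4})$.

*Proof.* We fix $G$ and $D$ satisfying Lemma 1(d), and use only the randomness of the origins.

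*Step 1: tight links.* The residual network of an optimal $\sigma$ has arc costs $1\pm2\sigma_e$ and no negative cycle. There is therefore an integer potential $\phi$ such that, for every oriented link $e=(x,y)$,
$$\kappa_e:=2\sigma_e-\phi(x)+\phi(y)\in\{-1,0,1\}.$$
For each integer circulation $z$,
$$\|\sigma+z\|^2-\|\sigma\|^2=\sum_e(z_e^2+\kappa_ez_e), \tag{19}$$
and every term is nonnegative. Call $e$ *tight* if $\kappa_e=1$. By (19), the outer half of a loose ray has at most $t$ links that are not tight.

Call a node of depth $s\in[\ell,2\ell)$ *slack* if at least one of the $b$ links from its children is not tight. Put $K=2bt$, and reveal a uniformly random ray outwards from $D$. At each slack node, the next link fails to be tight with probability at least $1/b$. The fraction of rays that are loose and have more than $K$ slack nodes is thus at most
$$\mathbb P\bigl(\mathrm{Bin}(K,1/b)\le t\bigr)\le e^{-t/4}.$$

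Let $F_\rho$ be the event that, for some optimal flow and some such potential, the ray $\rho$ is loose and has at most $K$ slack nodes. This event depends only on the origins. By Markov's inequality it suffices to prove that $\mathbb P(F_\rho)=O(t/\sqrt\ell)$.

*Step 2: moving origins by one link.* Consider the links $e_{\ell+1},e_{\ell+3},\dots$ of $\rho$ with depth below $2\ell$. No two of them share a node. Call one *active* if its two ends together hold exactly one origin. Each is active with probability tending to $2\alpha e^{-2\alpha}$, and the covariances are $O(1/N)$. With probability $1-O(1/\ell)$, the set $\mathcal A$ of active links therefore has size $\Omega(\ell)$.

Reveal all origins, except that for a vehicle on an active link we reveal only the link. Let $X\subset\mathcal A$ be the set of active links on which the origin is at the end nearer to $D$. Then $X$ is a uniformly random subset of $\mathcal A$. We claim:
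$$\text{if }X\subset Y\text{ both satisfy }F_\rho,\text{ then }|Y\setminus X|\le2t+8K. \tag{20}$$

Let $Z=Y\setminus X$, and let $(\sigma,\phi)$ witness $F_\rho$ for $X$. The integer flows for $Y$ are exactly the vectors $\sigma-\mathbf 1_Z+y$, where $y$ is an integer circulation. Suppose that the squared norm of such a flow is within $t$ of the optimum for $Y$. Comparing it with $\sigma-\mathbf 1_Z$ and using (19), we get
$$\sum_e(y_e^2+\kappa_ey_e)-2\sum_{e\in Z}y_e\le t. \tag{21}$$

Group each $e\in Z$ with the $b$ links $e'$ that enter its outer end from the children of that node. These groups are disjoint, and conservation gives $y_e=\sum_{e'}y_{e'}$. If all links of a group are tight, its contribution to (21) is
$$y_e^2-y_e+\sum_{e'}(y_{e'}^2+y_{e'})=y_e^2+\sum_{e'}y_{e'}^2\ge|y_e| .$$
Otherwise one end of $e$ is slack, which happens for at most $K$ groups. Such a group contributes at least $y_e^2-3|y_e|\ge|y_e|-4$. All remaining terms of (21) are nonnegative. Hence
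$$\sum_{e\in Z}|y_e|\le t+4K .$$

Since $Y$ satisfies $F_\rho$, it has two flows within $t$ of its optimum that differ by one on every link of $Z$. Applying the last bound to both of them proves (20).

*Step 3: counting along chains.* Generate $X$ by taking a uniformly random maximal chain of subsets of $\mathcal A$ and an independent level with law $\mathrm{Bin}(|\mathcal A|,\frac12)$. By (20), at most $2t+8K+1$ levels of any chain satisfy $F_\rho$. Each level has probability $O(|\mathcal A|^{-1/2})$. Therefore $\mathbb P(F_\rho)=O(t/\sqrt\ell)=O(L^{-1/4})$. ∎

## IV. Results

All statements in this section concern the model of Sec. II: a random $k$-regular network, a fixed vehicle density, quadratic cost and one round of switching. They hold for every choice of best responses.

**Theorem 1 (efficient independent guidance creates a herd).** Let $N^{-2/5}\le\delta\to0$. Let the vehicles use any $\delta$-efficient independent scheme with routes of length $N^{o(1)}$. Fix $f\in(0,1]$ and $\varepsilon\in(0,\frac14)$. Then whp $\mathcal H=(\mathcal E+o(1))M$, and:

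1. All but $N^{5/6}$ of the best responses end with the same $\lfloor(\frac12-\varepsilon)\log_{k-1}(1/\delta)\rfloor$ links.
2. Every set $S$ of at least $fM$ vehicles has
$$\Delta\mathcal H(S)\ge\Bigl(\frac12-2\varepsilon\Bigr)\frac{k(k-2)}{k-1}\,f^2\log_{k-1}\frac1\delta .$$
3. The critical fraction satisfies $f^*<\sqrt\delta$.

**Theorem 2 (the cost bound is sharp).** Let $N^{-2/5}\le\delta\to0$ and fix $f\in(0,1]$. There is an independent scheme, with routes of polylogarithmic length that may repeat links, for which the following holds whp. The scheme is $\delta$-efficient, and every set $S$ of $\lceil fM\rceil$ vehicles has
$$\Delta\mathcal H(S)=(1+o(1))\,\frac{k(k-2)}{2(k-1)}\,f^2\log_{k-1}\frac1\delta .$$

**Theorem 3 (shortest paths and partial coordination).** Fix $c\in(0,1]$. Let the first $\lceil cM\rceil$ vehicles take independent, uniformly random shortest paths. Let the others receive a recommendation that is optimal for them alone, chosen independently of the first group. Then all conclusions of Theorem 1 hold with $\delta=N^{-2/5}$. In particular, whp the herd occupies at least $(\frac15-o(1))\log_{k-1}N$ links, and $f^*<N^{-1/5}$.

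*Proof of Theorems 1–3.* In Theorem 1, the hypotheses of Proposition 1 follow from Lemma 2. In Theorem 3, condition on the routes of the coordinated vehicles. The hypotheses then follow from Lemmas 2, 3 and 5, where the statements on optima are used at density $(1-c)\alpha$ if $c<1$.

Each node holds $O(\log^2N)$ origins, and at most $N^{4/5+o(1)}$ routes are longer than $N^{1/5}$. Proposition 1 therefore gives statement 1. Let $n$ be the length of the common ray.

By (7), $\|I-Mq\|\le4M\sqrt\delta$ whp, so $\|I\|^2=(\mathcal E+o(1))M^2$. The common ray alone gives $\|I^S\|^2\ge n(fM-N^{5/6})^2$. This proves statement 2. Taking all vehicles to be greedy, it also gives $\Gamma\ge(1-o(1))n\to\infty$.

The first inequality of (6) applies to $J$, so $\langle q,J-I\rangle\ge-5M\sqrt\delta$. Therefore
$$\langle I,J-I\rangle\ge-M^2\sqrt\delta\,\bigl(5+4\sqrt\Gamma\bigr).$$
The right side of (5) is then positive for every fraction of at least $\sqrt\delta$, which proves statement 3.

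Theorem 2 follows from Proposition 2 and Theorem 1, since $\varepsilon$ is arbitrary. ∎

**Theorem 4 (optimal coordination prevents the herd).** Uniformly over all optimal recommendations, all but $O_P(M(\log N)^{-1/4})$ of the best responses keep the last $\lfloor L/10\rfloor$ links of their recommended routes. Moreover,
$$\Gamma=O_P\bigl((\log N)^{-1/4}\bigr),\qquad \max_S\Delta\mathcal H(S)=O_P\bigl((\log N)^{-1/4}\bigr).$$

*Proof.* Let $\sigma$ be the net flow of the recommendation, and take $t$ and $\ell$ as in Lemma 6. Put
$$u_\nu=|P_\nu|-\min\{L,\operatorname{dist}(O_\nu,D)\}\ge0 .$$
Lemmas 5 and 1(f) give $\sum_\nu u_\nu=O_P(M)$.

Expanding the squares gives the following form of Rosenthal's potential identity [21]:
$$\|I-P_\nu+Q_\nu\|^2-\|I\|^2=2\bigl[\mathcal C_\nu(Q_\nu)-\mathcal C_\nu(P_\nu)\bigr]+|P_\nu|-|Q_\nu| .$$
The left side is nonnegative by optimality, and the bracket is nonpositive. Thus
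$$|Q_\nu|\le|P_\nu|,\qquad \|I-P_\nu+Q_\nu\|^2\le\|I\|^2+u_\nu. \tag{22}$$

Let $A$ be the set of vehicles that start in $\mathcal T$, have $u_\nu>t$, or have a recommended route ending with a loose ray. There are $O(N^{1/5})$ rays of length $2\ell$. By the Cauchy–Schwarz inequality, the third group has size at most
$$M\cdot(\text{fraction of loose rays})+O(N^{1/10})\,\|I-Mq\| .$$
Lemmas 3 and 6 now give $|A|=O_P(ML^{-1/4})$.

Suppose that $\nu\notin A$ and that $Q_\nu$ and $P_\nu$ differ within their last $\ell$ links. Let $\rho$ be the final ray of $P_\nu$ of length $2\ell$. The last $R$ links of $Q_\nu$ avoid the outer half of $\rho$. Its earlier links do so too, because their nodes have depth at least $R-u_\nu>2\ell$.

The signed flow of $Q_\nu$ minus that of $P_\nu$ is thus a circulation $z$ equal to $-1$ on the outer half of $\rho$. On every link $|\sigma+z|\le I-P_\nu+Q_\nu$, so (22) shows that $\rho$ is loose. This contradiction proves the first claim.

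For $\nu\notin A$, the last $\ell$ links cancel in $Q_\nu-P_\nu$. Apply (13) to the routes $P_\nu$, and separately to the paths $Q_\nu$, with $\nu\in A$. Apply (14) in the same way to the other vehicles. Since the vectors in each sum are nonnegative, the bounds also hold for every subset. Hence
$$\max_S\|I^S-I\|^2=O_P(M^2L^{-1/4}),$$
which includes the bound on $\Gamma$.

Finally,
$$\langle I,Q_\nu\rangle\le\mathcal C_\nu(Q_\nu)\le\mathcal C_\nu(P_\nu)=\langle I,P_\nu\rangle,$$
so $\|I^S\|^2-\|I\|^2\le\|I^S-I\|^2$. Dividing by $\|I\|^2=(\mathcal E+o(1))M^2$ completes the proof. ∎

### A. Herd effect in re-routing

Table I collects the results. The leading-order cost before switching gives no indication of what happens afterwards.

| Recommendation | Limit of $\mathcal H/M$ before switching | $\Delta\mathcal H$ |
|---|---|---|
| Any $\delta$-efficient independent scheme | $\mathcal E$ | at least $(\frac12-o(1))\,f^2\mathcal E^{-1}\log_{k-1}(1/\delta)$ |
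| The scheme of Theorem 2 | $\mathcal E$ | $(\frac12+o(1))\,f^2\mathcal E^{-1}\log_{k-1}(1/\delta)$ |
| Shortest paths, alone or mixed as in Theorem 3 | $\mathcal E$ | at least $(\frac15-o(1))\,f^2\mathcal E^{-1}\log_{k-1}N$ |
| Any exact optimum | $\mathcal E$ | $O_P((\log N)^{-1/4})$ |

*Table I. The effect of a fixed fraction $f>0$ of greedy vehicles, for $N^{-2/5}\le\delta\to0$.*

Under independent guidance, the number of vehicles on a ray of length $s$ fluctuates by about $\sqrt{Mq_s}$. These fluctuations hardly affect the social cost. Near the destination, however, they far exceed the cost of a detour through the rest of the network, so nearly every driver prefers the same ray.

At an optimum, (22) shows that a best response is never longer than the recommended route. Recommended routes are already nearly shortest on average, and Lemma 6 makes the remaining long diversions rare.

Optimality alone does not imply Theorem 4. Consider a cycle of five nodes, with $5y-2$ vehicles starting next to the destination. The optimum sends $y$ vehicles the long way, at individual cost $4y$. Each of them would pay $4y-1$ on the direct link. If all are greedy they all switch, and $\Delta\mathcal H\to\frac14$ as $y\to\infty$.

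## V. Conclusion

For one round of the quadratic re-routing game on random regular networks, the contrast that Po and Yeung observed with eight vehicles becomes a dichotomy in the large-network limit. The re-routing correlation $\Gamma$ diverges for every asymptotically optimal independent scheme with routes of length $N^{o(1)}$, and it vanishes for every exact optimum. The critical fraction of about three quarters does not survive this limit. With uniformly random shortest paths, any fixed positive fraction of greedy drivers eventually raises the cost by an unbounded factor.

Coordination therefore has a value that a comparison of planned costs does not reveal. On these networks it saves a vanishing fraction of the cost when everyone complies, and a factor at least of order $\log N$ over shortest paths when a fixed positive fraction does not.

The trade-off between efficiency and herding is sharp over the class of independent schemes considered here. We have not proved a matching upper bound for shortest paths themselves, and we do not expect the constant $\frac15$ to be optimal. It also remains open whether an optimum stays protected over further rounds of switching, and what happens for other cost exponents.
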